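# Recovering Quantiles from the ϵ-Insensitive Pinball Loss with a Wide Insensitive Zone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the minimizers of the $\epsilon$-insensitive pinball loss, taken at all quantile levels, determine the true quantiles. For a density bounded above and below on an interval, they never determine the distribution. We find the exact asymptotic size of the ambiguity: it is $\epsilon$ at the median, and of order $\epsilon e^{-I(\tau)/\epsilon}$, with an explicit $I(\tau)>0$, at every other level $\tau$. Two different widths remove the ambiguity, under a sharp condition on their sum. We give stable recovery procedures attaining these limits. As an application, kernel regularization with this loss learns nonmedian quantiles at the usual rates with $\epsilon$ of order $1/\log m$, where earlier analysis needed polynomial decay. With two widths, $\epsilon$ can stay fixed and the median is learned as well.

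## 1. Introduction and Motivation

This paper determines how much information about quantiles survives when an insensitive zone is inserted into the pinball loss, and shows how to extract it.

Let $X$ be a compact metric space and $K$ a Mercer kernel on $X$ with reproducing kernel Hilbert space $\mathcal H_K$. Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be an independent sample from a probability measure $\rho$ on $X\times[-1,1]$ with marginal $\rho_X$. For $0<\tau<1$, write $f_{\rho,\tau}(x)$ for the $\tau$-quantile of $\rho(\cdot\mid x)$. The *$\epsilon$-insensitive pinball loss* of [1, 2] is

$$\psi_\tau^\epsilon(u)=(1-\tau)(u-\epsilon)_++\tau(-u-\epsilon)_+, \tag{1.1}$$

and the associated regularization scheme is

$$f_{\mathbf z,\tau}^{(\epsilon)}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m\psi_\tau^\epsilon(f(x_i)-y_i)+\lambda\|f\|_K^2\Big\}. \tag{1.2}$$

It reduces to kernel quantile regression for $\epsilon=0$ and to support vector regression for $\tau=1/2$. Observations strictly inside the insensitive zone drop out of the kernel expansion, which is the reason for wanting $\epsilon$ large.

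The price is bias. Steinwart and Christmann [3] showed that support vector regression with fixed $\epsilon$ estimates the median only under special conditions. Xiang, Hu, and Zhou [1] let $\epsilon=m^{-\beta}$. For smooth kernels and the best case of their type 2 noise condition, they obtain rates close to $m^{-1/2}$ when $\epsilon\le1/m$. The analyses in [2, 4] also use polynomially small $\epsilon$.

These works treat one level at a time. For $\epsilon=0$, however, the targets of (1.2) at all levels describe the whole conditional distribution. This suggests a question: *for $\epsilon>0$, can the true quantiles be recovered from the targets of (1.2) at all levels?* We will see that recovery is in general not exact, but is exponentially accurate at every level except $\tau=1/2$, the level of classical support vector regression.

## 2. Main Results on Recovery

**Definition 2.1.** For $0<b\le B$, let $\mathcal P(b,B)$ consist of the distribution functions $F$ whose support is an interval $[y_-,y_+]\subseteq[-1,1]$ on which $F$ has a density $\varphi$ with $b\le\varphi\le B$. We call $F$ *regular* if it belongs to some $\mathcal P(b,B)$.

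For regular $F$, put $S=1-F$, $Q=F^{-1}$, $\mu=Q(1/2)$, and $L=y_+-y_-$. When $0<2\epsilon<L$, the risk $t\mapsto\int\psi_\tau^\epsilon(t-y)\,dF(y)$ has a unique minimizer $Q^\epsilon(\tau)$ (Lemma 3.1). For the distribution function $F_x$ of $\rho(\cdot\mid x)$, we denote this minimizer by $f_{\rho,\tau}^{(\epsilon)}(x)$. Lebesgue measure is written $|\cdot|$.

### 2.1. Quantile Regression with a Wide Insensitive Zone

Fix $0<\tau_0\le\tau_1<1/2$ and set

$$\gamma=\frac{\tau_0}4,\qquad \epsilon_0=\frac{\min\{\tau_0,\,1/2-\tau_1\}}{32B},\qquad \Omega(v)=\frac v{1-v}.$$

Levels above $1/2$ are reduced to levels below it by the reflection $y\mapsto-y$. For the learning results we assume

$$F_x\in\mathcal P(b,B)\quad\forall x\in X,\qquad \|f_{\rho,\sigma}^{(\epsilon)}\|_K\le R\quad\forall\sigma\in[\gamma,1-\gamma],\ 0<\epsilon\le2\epsilon_0. \tag{2.1}$$

For Sobolev spaces, the second condition follows from ordinary smoothness of the true quantiles (Remark 3.2).

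**Definition 2.2.** For a measurable function $g$ on an interval $(\gamma,\gamma']$ and a measurable function $\Phi$ on $\mathbb R$, let

$$T_g(t)=\gamma+|\{\sigma\in(\gamma,\gamma']:g(\sigma)\le t\}|,\qquad \mathcal R_\tau(\Phi)=-1+|\{u\in[-1,1]:\Phi(u)<\tau\}|.$$

The *one-width recovery* takes $\gamma'=1/2$, sets $\Phi_g(u)=1/2$ for $u\ge1$, and iterates backwards:

$$\Phi_g(u)=\Omega\big(T_g(u+\epsilon)\big)\big(1-\Phi_g(u+2\epsilon)\big),\qquad u<1. \tag{2.2}$$

The *two-width recovery* takes $\gamma'=1-\gamma$ and defines $\Phi_{g_1,g_2}$ by

$$\Omega\big(\Phi_{g_1,g_2}(u)\big)=\frac{\Omega(T_{g_1}(u-\epsilon))\,\Omega(T_{g_1}(u+\epsilon))}{\Omega(T_{g_2}(u))}. \tag{2.3}$$

The maps $T_g$ and $\mathcal R_\tau$ are rearrangements in the sense of [5]. To apply them to (1.2), let $N=\lceil\sqrt m\rceil$ and $\sigma_j=\gamma+(\gamma'-\gamma)j/N$. Put $g_x^\epsilon(\sigma)=f_{\mathbf z,\sigma_j}^{(\epsilon)}(x)$ for $\sigma\in(\sigma_{j-1},\sigma_j]$. Our estimators are

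$$\hat f_\tau(x)=\mathcal R_\tau(\Phi_{g_x^\epsilon}),\qquad \tilde f_\tau(x)=\mathcal R_\tau(\Phi_{g_x^\epsilon,g_x^{2\epsilon}}).$$

They use the sample only through the values at $x$ of outputs of (1.2). The following special case, proved in Section 5, shows what is gained.

**Theorem 2.3.** *Let $X\subset\mathbb R^n$ and $K\in C^\infty(X\times X)$, and assume (2.1). Let $0<\eta<1/2$, $m\ge2$, and*

$$\lambda=m^{\eta-1},\qquad \epsilon=\min\Big\{\epsilon_0,\ \frac{2(1/2-\tau_1)^2}{B\log m}\Big\}.$$

*Then, with confidence $1-2m\exp(-m^\eta)$,*

$$\sup_{\tau_0\le\tau\le\tau_1}\|\hat f_\tau-f_{\rho,\tau}\|_{L^2_{\rho_X}}\le\widetilde C\,m^{\eta-1/2},$$

*where $\widetilde C$ does not depend on $m$. With the fixed value $\epsilon=\epsilon_0$, the same statement holds for $\tilde f_\tau$ on $\tau_0\le\tau\le1-\tau_0$.*

### 2.2. General Recovery Analysis

We first describe exactly what the insensitive zone hides.

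**Definition 2.4.** Let $F$ be regular, $0<2\epsilon<L$, and let $G$ be any distribution function supported in $[-1,1]$. We write $G\sim_\epsilon F$ if, for every $\tau\in(0,1)$, the risk $t\mapsto\int\psi_\tau^\epsilon(t-y)\,dG(y)$ has $Q^\epsilon(\tau)$ as its unique minimizer.

The size of the ambiguity is governed by

$$I(\tau)=\frac12\int_\mu^{Q(\tau)}\log\frac{F(y)}{1-F(y)}\,dy\ \ge\ \frac{(\tau-1/2)^2}B. \tag{2.4}$$

The inequality follows from the substitution $\sigma=F(y)$ and the bound $|\log\Omega(\sigma)|\ge4|\sigma-1/2|$.

**Theorem 2.5.** *Let $F\in\mathcal P(b,B)$.*

*(a) For every $0<\epsilon<L/2$, there is a regular $G\ne F$ with $G\sim_\epsilon F$.*

*(b) Suppose that $\varphi$ is continuous on $[y_-,y_+]$, and fix $\tau\in(0,1)$. Let $\mathcal A_\epsilon$ be the set of all $\tau$-quantiles of all $G\sim_\epsilon F$. As $\epsilon\to0$, both $\sup\mathcal A_\epsilon-Q(\tau)$ and $Q(\tau)-\inf\mathcal A_\epsilon$ equal $(1+o(1))\,r_\epsilon(\tau)$, where*

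$$r_\epsilon(\tau)=2\sqrt{\tau(1-\tau)}\ \frac{\varphi(\mu)}{\varphi(Q(\tau))}\ \epsilon\,e^{-I(\tau)/\epsilon}. \tag{2.5}$$

*For small $\epsilon$, some $G\in\mathcal P(b/2,2B)$ with $G\sim_\epsilon F$ has $\tau$-quantile $Q(\tau)+r_\epsilon(\tau)/3$.*

Note that $r_\epsilon(1/2)=\epsilon$ for every $F$. The single value $Q^\epsilon(1/2)$ already locates the median within $\epsilon$, so the other levels asymptotically add nothing. Away from the median they add a great deal. For the uniform distribution on $[-1,1]$ with $\tau=0.1$ and $\epsilon=0.05$, the bias $Q^\epsilon(\tau)-Q(\tau)$ is $0.04$, while $r_\epsilon(\tau)\approx2\times10^{-5}$.

A second width removes the ambiguity if the two zones fit side by side in the support.

**Theorem 2.6.** *Let $F$ be regular and $0<\epsilon_1<\epsilon_2<L/2$. If $2\epsilon_1+2\epsilon_2<L$, then $G\sim_{\epsilon_1}F$ and $G\sim_{\epsilon_2}F$ imply $G=F$. If $2\epsilon_1+2\epsilon_2>L$, some regular $G\ne F$ satisfies both relations.*

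For the general learning rates we use the capacity condition of [1]. With $\mathcal N(B_1,u)$ the covering number in $C(X)$ of the unit ball $B_1$ of $\mathcal H_K$, it reads

$$\log\mathcal N(B_1,u)\le C_su^{-s},\qquad\forall u>0. \tag{2.6}$$

**Theorem 2.7.** *Assume (2.1) and (2.6) with $0<s<2$. Take $\lambda=m^{-2/(2+s)}$ and $0<\epsilon\le\epsilon_0$. Put $J=[\tau_0,\tau_1]$ and $\omega=\epsilon\exp\{-(1/2-\tau_1)^2/(B\epsilon)\}$. With confidence $1-2m\exp(-m^{s/(2+s)})$,*

$$\Big(\int_J\|\hat f_\tau-f_{\rho,\tau}\|_{L^2_{\rho_X}}^2\,d\tau\Big)^{1/2}\le\widetilde C\big(m^{-1/(2+s)}+\omega\big), \tag{2.7}$$

$$\sup_{\tau\in J}\|\hat f_\tau-f_{\rho,\tau}\|_{L^2_{\rho_X}}\le\widetilde C\big(m^{-(2-s)/(4+2s)}+\omega\big), \tag{2.8}$$

*where $\widetilde C$ does not depend on $m$ or $\epsilon$. The same statement holds for $\tilde f_\tau$ with $J=[\tau_0,1-\tau_0]$ and $\omega=0$.*

The rate $m^{-1/(2+s)}$ is the one obtained in [6] without any insensitive zone. For the Sobolev space $H^k([0,1]^n)$, it is the classical optimal rate $m^{-k/(2k+n)}$ of [7].

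Theorem 2.5 also shows that one width cannot be taken of larger order. Given even the exact curve $Q^\epsilon$, any rule errs by at least $r_\epsilon(\tau)/6$ on one of two members of $\mathcal P(b/2,2B)$. As $\epsilon\to0$, accuracy $O(m^{-\vartheta})$ therefore requires

$$\epsilon\le\frac{I(\tau)+o(1)}{\vartheta\log m}\quad\text{if }\tau\ne\tfrac12,\qquad \epsilon=O(m^{-\vartheta})\quad\text{if }\tau=\tfrac12.$$

Proposition 5.3 shows that (2.2) attains $r_\epsilon(\tau)$ up to a constant factor. This lower bound concerns what can be inferred from the targets of (1.2). It does not restrict estimators that return to the sample.

### 2.3. Comparison with a Single Level and with Expectile Regression

Bounds of the type $|Q^\epsilon(\tau)-Q(\tau)|\le\epsilon$ are known [2, 4]. For continuous $\varphi$, the first-order condition $(1-\tau)F(t-\epsilon)+\tau F(t+\epsilon)=\tau$ gives

$$Q^\epsilon(\tau)-Q(\tau)=(1-2\tau)\epsilon+o(\epsilon).$$

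The asymmetric loss of [8] is a translate of (1.1) that cancels this leading term. It still leaves a bias of order $\epsilon^2$ for smooth $\varphi$ with $\varphi'(Q(\tau))\ne0$. The bias of (2.2) is exponentially small, and needs no continuity of $\varphi$.

Theorem 2.3 has the exponent of [1, Theorem 2.3] with $p=\infty$, while $\epsilon\le1/m$ is replaced by $\epsilon\asymp1/\log m$ or by a constant. Our hypotheses are stronger: we bound the density above and require regularity in $x$ on a range of levels. We also combine many fits, and make no sparsity claim for their combination.

The numbers $Q^\epsilon(\tau)$ are M-quantiles, and Lemma 3.1 is an instance of Jones's observation [9] that M-quantiles are quantiles of a transformed distribution. For the asymmetric least squares loss, the M-quantiles are expectiles, and they determine the distribution [10]. Theorem 2.5 shows that this fails for (1.1) and measures the failure.

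## 3. Insensitive Relation and Indistinguishable Distributions

In this section $F\in\mathcal P(b,B)$, $h=2\epsilon<L$, and $U=(y_-,y_+)$. Define

$$W(t)=F(t-\epsilon)+S(t+\epsilon)\in(0,1],\qquad T(t)=F(t-\epsilon)/W(t).$$

**Lemma 3.1.** *The function $T$ is continuous. It equals $0$ to the left of $y_-+\epsilon$ and $1$ to the right of $y_+-\epsilon$, and $T'\ge b$ almost everywhere between these points. The risk has the unique minimizer $Q^\epsilon(\tau)=T^{-1}(\tau)$, and*

$$F(t-\epsilon)\le T(t)\le F(t+\epsilon). \tag{3.1}$$

*If $4B\epsilon\le1$, then $W\ge1/2$ and $T$ is $2B$-Lipschitz.*

*Proof.* The derivative of the risk is

$$(1-\tau)F(t-\epsilon)-\tau S(t+\epsilon)=W(t)(T(t)-\tau). \tag{3.2}$$

The function $T$ is Lipschitz, and between the two points

$$T'(t)=\frac{(1-T(t))\varphi(t-\epsilon)+T(t)\varphi(t+\epsilon)}{W(t)}.$$

All claims follow from these formulas, $1-T(t)=S(t+\epsilon)/W(t)$, and $1-2B\epsilon\le W\le1$. ∎

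*Remark 3.2.* Given the first condition in (2.1), the second holds in the following cases.

(i) Let $\mathcal H_K=H^1[0,1]$ and let every $f_{\rho,\tau}$ be $M$-Lipschitz. Then $F_x(y)\le F_{x'}(y+M|x-x'|)$. Since $T(t)$ increases with both $F(t-\epsilon)$ and $F(t+\epsilon)$, the same inequality holds for $T$. So every $f^{(\epsilon)}_{\rho,\sigma}$ is $M$-Lipschitz and bounded by $1$.

(ii) Let $\mathcal H_K=H^k([0,1]^n)$ with an integer $k>n/2$, and let $(\tau,x)\mapsto f_{\rho,\tau}(x)$ be $C^k$ on $(0,1)\times X$. At $t=f^{(\epsilon)}_{\rho,\sigma}(x)$, we have $F_x(t\pm\epsilon)\in[\gamma/2,1-\gamma/2]$ and $T'\ge b$. The implicit function theorem bounds the $C^k$ norm of $f^{(\epsilon)}_{\rho,\sigma}$ uniformly.

The ambiguity is carried by one function,

$$\Pi(u)=\prod_{k\ge0}F(u+kh)\,S(u-kh).$$

On a bounded set only finitely many factors differ from $1$. Thus $\Pi$ is Lipschitz, positive on $U$, and zero elsewhere. It satisfies

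$$F(u)\Pi(u+h)=S(u+h)\Pi(u). \tag{3.3}$$

We normalize it as $\overline\Pi=\Pi/\Pi(\mu)$.

**Lemma 3.3.** *If $G\sim_\epsilon F$, then $d=G-F$ satisfies*

$$S(u+h)d(u)+F(u)d(u+h)=0,\qquad\forall u\in\mathbb R. \tag{3.4}$$

*Conversely, (3.4) implies $G\sim_\epsilon F$ when $G$ is regular with the same support as $F$. The solutions of (3.4) are exactly the functions $d=c\,\overline\Pi$ with $c(u+h)=-c(u)$.*

*Proof.* The right derivative of the risk under $G$ is

$$D_\tau(t)=(1-\tau)G(t-\epsilon)-\tau(1-G(t+\epsilon)).$$

Let $G\sim_\epsilon F$. If $T(t)<\tau<1$, then $t<Q^\epsilon(\tau)$, so $D_\tau(t)\le0$. Likewise $D_\tau(t)\ge0$ if $0<\tau<T(t)$. Also $D_0\ge0\ge D_1$. Continuity in $\tau$ gives $D_{T(t)}(t)=0$. With $u=t-\epsilon$, this says

$$S(u+h)G(u)=F(u)(1-G(u+h)),$$

which is (3.4). For regular $G$ with the same support, this identity says that $F$ and $G$ have the same function $T$, which proves the converse.

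Since $h<L$, equation (3.4) forces $d=0$ outside $U$. For such $d$ it holds automatically unless $u$ and $u+h$ both lie in $U$. In that case, by (3.3), it says that $c=d/\overline\Pi$ satisfies $c(u+h)=-c(u)$. This rule extends $c$ to $\mathbb R$. ∎

Next we show that $\overline\Pi$ concentrates at the median. The solutions $c\,\overline\Pi$ resemble the wave packets of twisted Toeplitz matrices [11]. On $U$, put

$$\ell=\log(F/S),\qquad\Lambda(u)=\int_\mu^u\ell(y)\,dy\ge0,$$

so that $\Lambda(Q(\tau))/h=I(\tau)/\epsilon$.

**Lemma 3.4.** *Let $\varphi$ be continuous on $[y_-,y_+]$ and let $\epsilon\to0$. Uniformly on compact subsets of $U$,*

$$\overline\Pi(u)=(2+o(1))\sqrt{F(u)S(u)}\ e^{-\Lambda(u)/h}. \tag{3.5}$$

*Moreover, uniformly for almost all $u\in U$,*

$$\varphi(\mu)\big(\overline\Pi(u)+\epsilon|\overline\Pi{}'(u)|\big)\le(1+o(1))\,\varphi(u). \tag{3.6}$$

*Proof.* Almost everywhere on $U$,

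$$h(\log\Pi)'(u)=h\sum_{k\ge0}\frac{\varphi(u+kh)}{F(u+kh)}-h\sum_{k\ge0}\frac{\varphi(u-kh)}{S(u-kh)}. \tag{3.7}$$

The two Riemann sums tend to $-\log F(u)$ and $-\log S(u)$, uniformly on compact subsets of $U$. Hence $h(\log\Pi)'=-\ell+o(1)$ there. In particular, $\overline\Pi\to1$ uniformly on $[\mu,\mu+h]$.

Let $\Psi=\log(\overline\Pi/\sqrt{FS})$. By (3.3),

$$\Psi(u+h)-\Psi(u)=-\tfrac12\big(\ell(u)+\ell(u+h)\big)=-\frac1h\int_u^{u+h}\ell+o(h).$$

The error is uniform on compact sets because $\ell\in C^1(U)$. Sum over the $O(1/h)$ steps between $u$ and the point $v\in[\mu,\mu+h)$ with $v-u\in h\mathbb Z$. Since $\Psi(v)\to\log2$ and $\Lambda(v)=O(h^2)$, we get (3.5).

For (3.6), fix a small $\delta>0$. On $|u-\mu|\le\delta$, the estimates above give $\overline\Pi\le1+o(1)$ and $\epsilon|\overline\Pi{}'|\le O(\delta)+o(1)$.

By (3.3), $\Pi(u)\le\Pi(u+h)$ whenever $u+h\le\mu$. So for small $h$,

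$$\sup_{u\le\mu-\delta/2}\overline\Pi(u)\le\max_{[\mu-\delta,\,\mu-\delta/2]}\overline\Pi\longrightarrow0.$$

For $y_-<u\le\mu-\delta$, the sums in (3.7) have $O(1/h)$ nonzero terms, each at most $B/F(u)$. Therefore

$$\epsilon|\overline\Pi{}'(u)|\le C\frac{\overline\Pi(u)}{F(u)}=C\frac{\overline\Pi(u+h)}{S(u+h)}\le2C\,\overline\Pi(u+h)\longrightarrow0$$

uniformly. The range $u\ge\mu+\delta$ is symmetric. Since $\varphi\ge b$ and $\varphi$ is continuous at $\mu$, letting $\delta\to0$ proves (3.6). ∎

*Proof of Theorem 2.5.* For (a), take $G(u)=F(u)+a\cos(\pi u/h)\Pi(u)$. This is regular for small $a\ne0$, and Lemma 3.3 applies.

For the upper bound in (b), let $G=F+c\,\overline\Pi\sim_\epsilon F$. Given $u$, there is $v\in[\mu,\mu+2h)$ with $c(v)=|c(u)|$. The inequality $G(v)\le G(v+h)$ reads

$$|c(u)|\big(\overline\Pi(v)+\overline\Pi(v+h)\big)\le F(v+h)-F(v).$$

By (3.5), $\|c\|_\infty\le(1+o(1))\varphi(\mu)\epsilon$, uniformly in $G$. A $\tau$-quantile $t$ of $G$ satisfies $G(t-)\le\tau\le G(t)$. Since $F$ and $\overline\Pi$ are continuous,

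$$|F(t)-\tau|\le(1+o(1))\,\varphi(\mu)\,\epsilon\,\overline\Pi(t). \tag{3.8}$$

By (3.6), $\overline\Pi$ is uniformly bounded, so $t-Q(\tau)=O(\epsilon)$. If $\tau\ne1/2$, then $\overline\Pi(t)\to0$, and (3.8) improves this to $t-Q(\tau)=o(\epsilon)$. If $\tau=1/2$, then $\Lambda(t)=O(\epsilon^2)$. In both cases $\Lambda(t)-\Lambda(Q(\tau))=o(\epsilon)$, so

$$\overline\Pi(t)=(2+o(1))\sqrt{\tau(1-\tau)}\,e^{-I(\tau)/\epsilon}. \tag{3.9}$$

Since $F(t)-\tau=(\varphi(Q(\tau))+o(1))(t-Q(\tau))$, we conclude that $|t-Q(\tau)|\le(1+o(1))r_\epsilon(\tau)$.

For the lower bound, fix $\nu\in(-1,1)$ and put $t=Q(\tau)+\nu r_\epsilon(\tau)$. Relation (3.9) holds for this $t$ by the same reasoning. Let $w$ be the $2h$-periodic function with $w(u)=\epsilon-|u|$ on $[-h,h]$. It satisfies $w(u+h)=-w(u)$, $|w|\le\epsilon$, and $|w'|\le1$. Define

$$G(u)=F(u)+a\,w(u-t)\overline\Pi(u),\qquad a=\frac{\tau-F(t)}{\epsilon\,\overline\Pi(t)}=-(\nu+o(1))\varphi(\mu).$$

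By (3.6), $|G'-\varphi|\le(|\nu|+o(1))\varphi$ on $U$. Thus $G$ is regular for small $\epsilon$, and $G\sim_\epsilon F$ by Lemma 3.3. Also $G(t)=\tau$. Letting $\nu\to\pm1$ gives the lower bounds, and $\nu=1/3$ gives the last assertion. ∎

The next proof is related to the periodicity theorem of Fine and Wilf [12].

*Proof of Theorem 2.6.* Put $h_i=2\epsilon_i$ and $H=h_1+h_2$. The two equations (3.4) say that $d$ vanishes outside $U$ and

$$d(u+h_i)=-\frac{S(u+h_i)}{F(u)}\,d(u)\qquad\text{whenever }u,\,u+h_i\in U. \tag{3.10}$$

On an interval $[y_0,y_0+H)$, let $\varrho$ be rotation by $h_1$. That is, $\varrho(u)=u+h_1$ if $u<y_0+h_2$, and $\varrho(u)=u-h_2$ otherwise.

Suppose $H<L$ and $d=G-F$ satisfies (3.10). Choose $[y_0,y_0+H]\subset U$. By (3.10), it suffices to show that $d$ has a zero on every orbit of $\varrho$.

If $u$ and $u+H$ lie in $U$, we can pass from $u$ to $u+H$ in two orders. Comparing them gives

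$$d(u)\Big(\frac{S(u+h_1)}{F(u+h_1)}-\frac{S(u+h_2)}{F(u+h_2)}\Big)=0.$$

As $S/F$ is strictly decreasing, $d$ vanishes near $y_0$. If $h_1/h_2$ is irrational, every orbit is dense and we are done.

Otherwise write $h_i=n_i\delta$ with coprime integers $n_1<n_2$. Each orbit has the form $\{u+k\delta:0\le k<n_1+n_2\}$ with $u\in[y_0,y_0+\delta)$. Following (3.10) once around it gives

$$d(u)=(-1)^{n_1+n_2}\,d(u)\prod_{k=n_1}^{n_2-1}\frac{S(u+k\delta)}{F(u+k\delta)}.$$

The product is strictly decreasing in $u$. So $d$ vanishes on $[y_0,y_0+\delta)$ with at most one exception, which right continuity removes. Hence $G=F$.

Now suppose $H>L$ and take $y_0=y_-$. Two points of $U$ at distance $h_1$ or $h_2$ are neighbors on an orbit. Choose $v\in(y_+,y_-+H)$ whose orbit avoids $y_\pm$. Then $u_1=\varrho(v)=v-h_2$ lies in $U$. The forward orbit of $v$ returns to $(y_+,y_-+H)$, so it contains a finite maximal run $u_1,\dots,u_l$ of distinct points of $U$.

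Each $u_j\pm h_i$ is either a neighbor of $u_j$ in this run or lies outside $[y_-,y_+]$. Take a Lipschitz bump with sufficiently small support around $u_1$, and transport it along the run by (3.10). The run has no cycle, so this defines a nonzero Lipschitz solution $d$ of both equations. For small $a\ne0$, the function $G=F+ad$ is regular, and Lemma 3.3 completes the proof. ∎

## 4. Estimating Sample Error

We compare the output of (1.2) with its own target $f^{(\epsilon)}_{\rho,\sigma}$, so that no term of order $\epsilon$ appears. The argument is a standard localization by convexity, using the effective dimension as in [13]. We include it because uniformity in $\epsilon$ and $\sigma$ is needed.

Let $\kappa=\sup_x\sqrt{K(x,x)}$ and $K_x=K(x,\cdot)$. Let $\Sigma$ be the positive operator on $\mathcal H_K$ with $\langle\Sigma f,f\rangle_K=\|f\|^2_{L^2_{\rho_X}}$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues. Define

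$$\|f\|_\lambda^2=\|f\|^2_{L^2_{\rho_X}}+\lambda\|f\|_K^2,\qquad n_\lambda(x)=\langle(\Sigma+\lambda)^{-1}K_x,K_x\rangle_K.$$

If $\lambda_i>0$, then $B_1$ contains an $i$-dimensional $L^2_{\rho_X}$-ball of radius $\sqrt{\lambda_i}$. Comparing volumes gives $\mathcal N(B_1,\sqrt{\lambda_i}/2)\ge2^i$, so (2.6) implies $\lambda_i=O(i^{-2/s})$. For $s<2$, we therefore have

$$|f(x)|^2\le n_\lambda(x)\|f\|_\lambda^2,\qquad\int_Xn_\lambda\,d\rho_X=\sum_i\frac{\lambda_i}{\lambda_i+\lambda}\le C_0\lambda^{-s/2}. \tag{4.1}$$

**Proposition 4.1.** *Assume (2.1) and (2.6) with $0<s<2$, and let $\lambda=m^{-2/(2+s)}$. There is a constant $A$, independent of $m$, $\sigma\in[\gamma,1-\gamma]$, and $\epsilon\in(0,2\epsilon_0]$, such that with confidence $1-e^{-m\lambda}$,*

$$\|f^{(\epsilon)}_{\mathbf z,\sigma}-f^{(\epsilon)}_{\rho,\sigma}\|_\lambda\le A\sqrt\lambda.$$

*Proof.* Write $f^\circ=f^{(\epsilon)}_{\rho,\sigma}$. For $\|f\|_\lambda\le A\sqrt\lambda$, put

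$$\xi_f(x,y)=\psi_\sigma^\epsilon(f^\circ(x)+f(x)-y)-\psi_\sigma^\epsilon(f^\circ(x)-y).$$

The loss is $1$-Lipschitz, so $|\xi_f|\le\kappa A$ and $\mathbf E\xi_f^2\le A^2\lambda$. Let $Z$ be the supremum of $\mathbf E\xi_f-\frac1m\sum_i\xi_f(x_i,y_i)$ over these $f$. Symmetrization, the contraction inequality [14], and (4.1) give

$$\mathbf EZ\le2A\sqrt\lambda\,\Big(\frac1m\int_Xn_\lambda\,d\rho_X\Big)^{1/2}\le2\sqrt{C_0}\,A\lambda,$$

since $\lambda^{-s/2}=m\lambda$.

For a separable class of centered functions bounded by $M$ with variances at most $V$, Bousquet's inequality [15] gives

$$Z\le2\mathbf EZ+\sqrt{2Vt/m}+4Mt/(3m)$$

with probability at least $1-e^{-t}$. Taking $t=m\lambda$, we obtain $Z\le C_1A\lambda$ with $C_1=4\sqrt{C_0}+\sqrt2+8\kappa/3$.

By (3.2) and Lemma 3.1, at distance $v$ from its minimizer the conditional risk has slope at least $\frac12\min\{bv,\gamma\}$ in absolute value. With $c_1=\min\{b,\gamma\}/4$, integration gives

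$$\mathbf E\xi_f\ge c_1\int_X\frac{f^2}{1+|f|}\,d\rho_X.$$

Now let $\|f\|_\lambda=A\sqrt\lambda$ and $k=\|f\|_K\le A$. On the event $Z\le C_1A\lambda$, the objective in (1.2) at $f^\circ+f$ exceeds its value at $f^\circ$ by at least

$$\lambda\Big\{\frac{c_1(A^2-k^2)}{1+\kappa k}+k^2-(2R+C_1)A\Big\}.$$

Consider separately $k\ge A^{2/3}$ and $k<A^{2/3}$. For $A\ge2$, the first two terms sum to at least $c_2A^{4/3}$, with $c_2>0$ depending only on $c_1$ and $\kappa$. So the expression is positive for a large enough constant $A$. By convexity, the minimizer lies inside the sphere. ∎

## 5. Deriving Convergence Rates by Backward Iteration

In this section $F\in\mathcal P(b,B)$, and $C$ denotes constants depending only on $b,B,\tau_0,\tau_1$. For exact input $g=Q^\epsilon$, the function $T_g$ is $T$ truncated to $[\gamma,\gamma']$. We denote it by $T^\circ$. The first two lemmas control the rearrangements. Both use the elementary inequality

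$$|\mathcal S|^2\le4\int_{\mathcal S}|v-v_0|\,dv\qquad(\mathcal S\subset\mathbb R\text{ measurable},\ v_0\in\mathbb R). \tag{5.1}$$

**Lemma 5.1.** *Let $4B\epsilon\le1$ and $e=|g-Q^\epsilon|$ on $(\gamma,\gamma']$. Then $\|T_g-T^\circ\|_{L^p(\mathbb R)}\le C\|e\|_p$ for $p=2$ and $p=\infty$.*

*Proof.* We have $|T_g(t)-T^\circ(t)|\le|\mathcal S_t|$, where $\mathcal S_t=\{\sigma:|t-Q^\epsilon(\sigma)|\le e(\sigma)\}$. On $\mathcal S_t$, Lemma 3.1 gives $|\sigma-T(t)|\le2Be(\sigma)$. Hence $|\mathcal S_t|\le4B\|e\|_\infty$. By (5.1), we also have $|\mathcal S_t|^2\le8B\int_{\mathcal S_t}e$. Integrating in $t$ gives $\int|\mathcal S_t|^2dt\le16B\|e\|_2^2$. ∎

**Lemma 5.2.** *Let $J\subset(0,1)$ be an interval, $c>0$, and let $\beta,E\ge0$ be measurable functions. Suppose that for all $\tau\in J$ and $u\in[-1,1]$,*

$$\operatorname{sgn}(u-Q(\tau))\,(\Phi(u)-\tau)\ge c|u-Q(\tau)|-\beta(\tau)-E(u). \tag{5.2}$$

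*Then $|\mathcal R_\tau(\Phi)-Q(\tau)|\le4\beta(\tau)/c+\Delta(\tau)$, where $\sup_J\Delta\le4\|E\|_\infty/c$ and $\|\Delta\|_{L^2(J)}^2\le32B\|E\|_2^2/c^2$.*

*Proof.* The error is at most the measure of the set of $u$ where the left side of (5.2) is nonpositive. Such a point is within $2\beta(\tau)/c$ of $Q(\tau)$, or belongs to

$$\mathcal S_\tau=\{u\in[-1,1]:|u-Q(\tau)|\le2E(u)/c\}.$$

Put $\Delta(\tau)=|\mathcal S_\tau|$. The first bound is immediate. By (5.1), $\Delta(\tau)^2\le(8/c)\int_{\mathcal S_\tau}E$. Since $u\in\mathcal S_\tau$ implies $|\tau-F(u)|\le2BE(u)/c$, integration in $\tau$ gives the second. ∎

We now come to the iteration (2.2). With $\Omega_k=\Omega(T(u+\epsilon+kh))$, the identity $F(u)=\Omega_0(1-F(u+h))$ generates the formal expansion

$$F(u)=\Omega_0-\Omega_0\Omega_1+\Omega_0\Omega_1\Omega_2-\cdots.$$

Its terms shrink until the median is reached and grow afterwards. Capping the levels at $1/2$ stops the expansion at its least term and halves that term. This is the classical rule for summing an alternating asymptotic series; see [16].

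**Proposition 5.3.** *Let $0<\epsilon\le\epsilon_0$ and $e=|g-Q^\epsilon|$ on $(\gamma,1/2]$. For $\tau\in J=[\tau_0,\tau_1]$,*

$$|\mathcal R_\tau(\Phi_g)-Q(\tau)|\le C\epsilon\exp\{-I(\tau)/\epsilon\}+\Delta(\tau),$$

*where $\sup_J\Delta\le C\|e\|_\infty$ and $\|\Delta\|_{L^2(J)}\le C\|e\|_2$.*

*Proof.* We verify (5.2). Put $h=2\epsilon$ and $\zeta=(1/2-\tau_1)/4$, so that $8B\epsilon\le\min\{\gamma,\zeta\}$. Let

$$u_0=Q(\gamma),\qquad u_1=Q(1/2-\zeta),\qquad u_2=Q^\epsilon(1/2)-\epsilon.$$

Since $F(u_2)+F(u_2+h)=1$, the interval $[u_2,u_2+h]$ contains $\mu$, and $|F-1/2|\le B\epsilon$ on it. Thus $u_0<Q(\tau)<u_1<u_2$. Write $\Phi^\circ$ for the output of (2.2) with $g=Q^\epsilon$, and put

$$P_k(u)=\prod_{i=0}^{k-1}\Omega\big(T^\circ(u+\epsilon+ih)\big)\le1.$$

*Step 1: the range $u\ge u_1$.* We claim that for every $g$ and $u$,

$$2T_g(u+\epsilon)-\tfrac12\le\Phi_g(u)\le\tfrac12. \tag{5.3}$$

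This is clear for $u\ge1$. Suppose it holds at $u+h$, where $u<1$, and let $v=T_g(u+\epsilon)$. As $T_g$ is nondecreasing, $|\Phi_g(u+h)-v|\le1/2-v$. By (2.2),

$$\Phi_g(u)-v=\Omega(v)\big(v-\Phi_g(u+h)\big),$$

and $\Omega(v)\le1$. So (5.3) holds at $u$, which proves the claim. It follows from (2.2) that $\Phi_g\ge0$ as well.

For $u\ge u_1$, (3.1) gives $T^\circ(u+\epsilon)\ge1/2-\zeta$. Hence

$$\Phi_g(u)-\tau\ge2\zeta-2|T_g-T^\circ|(u+\epsilon). \tag{5.4}$$

*Step 2: propagation of errors for $-1\le u<u_1$.* The function $\Omega$ is $4$-Lipschitz on $[0,1/2]$. Subtracting the two recursions and iterating gives

$$|\Phi_g(u)-\Phi^\circ(u)|\le4\sum_{0\le k\le1/\epsilon}P_k(u)\,|T_g-T^\circ|(u+\epsilon+kh).$$

Let $k_0=\lfloor\zeta/(4B\epsilon)\rfloor$ and $\theta=\Omega(1/2-\zeta/2)<1$. For $i<k_0$, (3.1) gives $T^\circ(u+\epsilon+ih)\le1/2-\zeta/2$. Thus $P_k(u)\le\theta^{\min\{k,k_0\}}$, and

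$$|\Phi_g(u)-\Phi^\circ(u)|\le E(u):=4\sum_{0\le k\le1/\epsilon}\theta^{\min\{k,k_0\}}|T_g-T^\circ|(u+\epsilon+kh). \tag{5.5}$$

We use this formula to define $E$ on all of $\mathbb R$. The powers of $\theta$ sum to at most $(1-\theta)^{-1}+\theta^{k_0}/\epsilon\le C$. By Lemma 5.1 and Minkowski's inequality, $\|E\|_p\le C\|e\|_p$ for $p=2,\infty$.

*Step 3: the bias for $u<u_1$.* If $u<u_0$, then (2.2) and (3.1) give

$$\Phi^\circ(u)\le\Omega(\gamma+2B\epsilon)\le2\gamma\le\tau-\tau_0/2. \tag{5.6}$$

Let $u_0\le u<u_1$, and choose $l$ with $v=u+lh\in[u_2,u_2+h)$. On $[u_0,u_2)$ the truncation is inactive, so $F$ and $\Phi^\circ$ obey the same recursion. On $[u_2,\infty)$, we have $\Phi^\circ=1/2$. Therefore

$$|\Phi^\circ(u)-F(u)|=P_l(u)\,|1/2-F(v)|\le B\epsilon P_l(u).$$

Let $\ell_-$ equal $\ell$ on $[u_0,\mu]$ and $0$ to the right of $\mu$. It is nondecreasing, and $|\ell_-|\le\log(1/\gamma)$. By (3.1) and $v+h\ge\mu$,

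$$\log P_l(u)\le\sum_{i=1}^l\ell_-(u+ih)\le\frac1h\int_{u+h}^{v+h}\ell_-\le-\frac{\Lambda(u)}h+\log\frac1\gamma.$$

If $|u-Q(\tau)|\le2B\epsilon/b$, then $|\Lambda(u)-2I(\tau)|\le C\epsilon$, so $P_l(u)\le C\exp\{-I(\tau)/\epsilon\}$. Otherwise $B\epsilon P_l(u)\le\frac b2|u-Q(\tau)|$. In both cases, since $\varphi\ge b$,

$$\operatorname{sgn}(u-Q(\tau))(\Phi^\circ(u)-\tau)\ge\frac b2|u-Q(\tau)|-C\epsilon\exp\{-I(\tau)/\epsilon\}. \tag{5.7}$$

As $|u-Q(\tau)|\le2$, relations (5.4)–(5.7) prove (5.2) with $c=\min\{\zeta,\tau_0/4,b/2\}$ and $\beta(\tau)=C\epsilon\exp\{-I(\tau)/\epsilon\}$. Lemma 5.2 completes the proof. ∎

**Proposition 5.4.** *Let $0<\epsilon\le\epsilon_0$ and $e=|g_1-Q^\epsilon|+|g_2-Q^{2\epsilon}|$ on $(\gamma,1-\gamma]$. On $J=[\tau_0,1-\tau_0]$, the error $\Delta(\tau)=|\mathcal R_\tau(\Phi_{g_1,g_2})-Q(\tau)|$ satisfies $\sup_J\Delta\le C\|e\|_\infty$ and $\|\Delta\|_{L^2(J)}\le C\|e\|_2$.*

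*Proof.* Let $\Phi^\circ$ be the output for exact input. By (3.1), the three values of $T$ in (2.3) lie, before truncation, in $[F(u-2\epsilon),F(u+2\epsilon)]$. This interval has length at most $\gamma/2$. If none of them is truncated, then $u\in U$ and

$$\Omega(\Phi^\circ(u))=\frac{F(u-2\epsilon)}{S(u)}\cdot\frac{F(u)}{S(u+2\epsilon)}\cdot\frac{S(u+2\epsilon)}{F(u-2\epsilon)}=\Omega(F(u)).$$

If one of them is below $\gamma$, then $F(u)\le3\gamma/2$, so $u<Q(\tau)$. All three truncated values then lie in $[\gamma,3\gamma/2]$. Since $\gamma\le1/8$,

$$\Phi^\circ(u)\le\Omega(3\gamma/2)^2/\Omega(\gamma)\le3\gamma\le\tau-\gamma.$$

The case of a value above $1-\gamma$ is symmetric. Thus $\Phi^\circ$ satisfies (5.2) with $c=\min\{b,\gamma/2\}$ and $\beta=E=0$.

The output of (2.3) is a Lipschitz function of the three values on $[\gamma,1-\gamma]^3$. Lemma 5.1, applied to both widths, shows that $E=|\Phi_{g_1,g_2}-\Phi^\circ|$ satisfies $\|E\|_p\le C\|e\|_p$ for $p=2,\infty$. Now apply Lemma 5.2. ∎

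We can now derive the learning rates.

*Proof of Theorem 2.7.* Apply Proposition 4.1 to each of the at most $2N\le2m$ fits. Since $m\lambda=m^{s/(2+s)}$, all the bounds hold together with the stated confidence.

By Lemma 3.1, $f^{(\epsilon)}_{\rho,\sigma}(x)$ is $(1/b)$-Lipschitz in $\sigma$. So for $\sigma\in(\sigma_{j-1},\sigma_j]$,

$$e_x(\sigma):=|g_x^\epsilon(\sigma)-f^{(\epsilon)}_{\rho,\sigma}(x)|\le|f^{(\epsilon)}_{\mathbf z,\sigma_j}(x)-f^{(\epsilon)}_{\rho,\sigma_j}(x)|+\frac1{b\sqrt m}.$$

Integrating, and using (4.1) for the second bound, we get

$$\int_X\|e_x\|_2^2\,d\rho_X\le2A^2\lambda+\frac2{b^2m},\qquad \int_X\|e_x\|_\infty^2\,d\rho_X\le2A^2C_0\lambda^{1-s/2}+\frac2{b^2m}.$$

Apply Proposition 5.3 to each $F_x$. By (2.4), its bias term is at most $C\omega$. Squaring and integrating in $x$ gives (2.7) and (2.8). For $\tilde f_\tau$, the same estimates hold at both widths, and Proposition 5.4 gives the bounds without a bias term. ∎

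It remains to deduce the special case.

*Proof of Theorem 2.3.* For a $C^\infty$ kernel, (2.6) holds with every $s>0$ [17]. Choose $s=2\eta/(1-\eta)\in(0,2)$. Then

$$\frac s{2+s}=\eta,\qquad\frac2{2+s}=1-\eta,\qquad\frac{2-s}{4+2s}=\frac12-\eta.$$

The stated choice of $\epsilon$ gives $\omega\le m^{-1/2}$ for $\hat f_\tau$, while $\omega=0$ for $\tilde f_\tau$. Both assertions follow from (2.8). ∎
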